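\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,dsfont}
\usepackage[colorlinks=true]{hyperref}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\renewcommand{\Re}{\operatorname{Re}}
\def\O{{\Omega}}
\def\dO{{\partial\Omega}}
\def\n{{\nabla}}
\def\e{{\varepsilon}}
\def\p{{\varphi}}
\def\R{{\mathbb R}}
\def\Vc{{V^\sharp}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{A critical mass in the optimisation of Robin coefficients: continuity, bang-bang property and periodic microstructure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the equation $-\Delta u_\beta=f$ with the boundary condition $\partial_\nu u_\beta+\beta u_\beta=0$, and minimise criteria that need not be monotone over coefficients $0\leq\beta\leq1$ of given mass $V$. We show that the sign of the Lagrange multiplier determines the nature of an optimiser: it is bang-bang for one sign and of class $\mathscr C^{0,1/2}$ for the other. For tracking-type criteria this produces, in every dimension, a transition at a single critical mass $\Vc$. All optimisers are continuous if $V<\Vc$, and all are characteristic functions if $V>\Vc$. We then resolve the transition in the plane, when the target is generated by a continuous coefficient $0<\beta_0<1$ and is observed in an interior region. At mass $\Vc+\e$ the optimal value is $\exp(-(2A+o(1))/\e)$, where $A$ is given explicitly by $\beta_0$ and a capacitary potential, and the optimal sets become locally periodic, with an explicit period of order $\e$.
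\end{abstract}

\noindent\textbf{Keywords:} Robin boundary conditions, Bilinear optimal control, Bang-bang property, Tracking-type criteria, Microstructure.

\medskip
\noindent\textbf{AMS classification:} 49J30, 49Q10, 35R30, 30C80.

\section{Introduction}
\subsection{Scope of the article}

Mazari and Privat \cite{MP} optimise criteria $\int j(u_\beta)$, with $j$ increasing, over Robin coefficients $0\leq\beta\leq 1$ of given integral. They prove that maximisers are \emph{bang-bang}, that is, characteristic functions, and that minimisers are not. Both proofs rest on the monotonicity of $j$, and tracking-type criteria, which are not monotone, are left aside. We ask the following question.

\begin{center}
\emph{Suppose that a Robin coefficient is fitted to a measured state by least squares, and that the mass prescribed for it is wrong. What does the optimiser look like?}
\end{center}

The answer depends on the sign of the error. If the mass is too small, the optimiser is continuous, even when the true coefficient is a characteristic function. If the mass is too large, by however little, the optimiser is a characteristic function, even when the true coefficient is constant. The asymmetry can be guessed from the identity
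\begin{equation}\label{Eq:Mass}
\int_\dO\beta=\int_\O\frac f{u_\beta}+\int_\O|\n\ln u_\beta|^2,
\end{equation}
which follows by testing the state equation with $1/u_\beta$. Fast oscillations of $\beta$ increase the last term and are hardly visible inside $\O$. They can therefore hide an excess of mass, but not a deficit.

\paragraph{Plan of the introduction} Section \ref{Se:Pb} fixes the setting. The results are stated in sections \ref{Se:R1} and \ref{Se:R2}. Sections \ref{Se:Tech} and \ref{Se:Bib} discuss the methods and the literature.

\subsection{Problem under consideration}\label{Se:Pb}
\paragraph{State equation} Throughout, $\O\subset\R^d$, $d\geq2$, is a bounded connected open set with $\mathscr C^\infty$ boundary, $S:=\mathcal H^{d-1}(\dO)$, and
\begin{equation}\tag{$\mathbf H_f$}
f\in L^\infty(\O),\qquad f\geq0,\qquad f\not\equiv0.
\end{equation}
We set
$$\mathcal B:=\{\beta\in L^\infty(\dO):0\leq\beta\leq1,\ \beta\not\equiv0\},\qquad \mathcal B_V:=\Big\{\beta\in\mathcal B:\int_\dO\beta=V\Big\},$$
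and for $\beta\in\mathcal B$ we let $u_\beta>0$ solve
\begin{equation}\tag{$\mathbf E_\beta$}
-\Delta u_\beta=f\ \text{ in }\O,\qquad \partial_\nu u_\beta+\beta u_\beta=0\ \text{ on }\dO.
\end{equation}

\paragraph{Criteria} For $V\in(0,S)$ we study
\begin{equation}\label{Eq:P}\tag{$\mathbf P_V$}
\min_{\beta\in\mathcal B_V}\mathcal J(\beta),\qquad \mathcal J(\beta):=\int_\O j_1(x,u_\beta)+\int_\dO j_2(x,u_\beta).
\end{equation}
Here $j_2\in\mathscr C^2(\overline\O\times\R)$, while $j_1$ is measurable in $x$ and $\mathscr C^2$ in $u$, with $j_1$, $\partial_uj_1$, $\partial_u^2j_1$ bounded on bounded sets. No sign is imposed, so maximisation problems are included.

\paragraph{Multipliers} Problem \eqref{Eq:P} has a solution $\beta^*$. Write $u=u_{\beta^*}$, define the adjoint state $p$ by
\begin{equation}\label{Eq:Adj}
-\Delta p=\partial_uj_1(x,u)\ \text{ in }\O,\qquad\partial_\nu p+\beta^*p=\partial_uj_2(x,u)\ \text{ on }\dO,
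\end{equation}
and let $\Phi:=up$ be the switching function. By the first order optimality conditions (section \ref{Se:Prelim}), there is $\lambda\in\R$ such that
\begin{equation}\label{Eq:Mult}
\beta^*=1\ \text{ a.e. on }\{\Phi>\lambda\},\qquad\beta^*=0\ \text{ a.e. on }\{\Phi<\lambda\}.
\end{equation}
Any such $\lambda$ is called a \emph{multiplier} of $\beta^*$.

\subsection{First case: general criteria}\label{Se:R1}

\begin{theorem}\label{Th:Sign}
Let $\beta^*$ solve \eqref{Eq:P} and let $\lambda$ be a multiplier of $\beta^*$.
\begin{itemize}
\item[(i)] If $\lambda<0$, then $\beta^*$ is bang-bang.
\item[(ii)] If $\lambda>0$, then $\beta^*\in\mathscr C^{0,1/2}(\dO)$.
\end{itemize}
\end{theorem}

The exponent $1/2$ is optimal (Remark \ref{Re:Sharp}). For the increasing criteria of \cite{MP} one has $\Phi>0$, hence $\lambda>0$, and for their opposites $\lambda<0$. On smooth domains, (i) thus contains Theorems 1 and 2 of \cite{MP}. Point (ii) shows that the relaxed minimisers of Theorems 3 and 4 of \cite{MP} have no jump at all.

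\subsection{Second case: tracking-type criteria}\label{Se:R2}
\subsubsection{The critical mass}
Let $\omega\subset\O$ be open and non-empty, let $u_{\rm ref}\in L^\infty(\omega)$, and consider
\begin{equation}\label{Eq:T}\tag{$\mathbf T_V$}
m(V):=\min_{\beta\in\mathcal B_V}\mathcal T(\beta),\qquad\mathcal T(\beta):=\int_\omega(u_\beta-u_{\rm ref})^2.
\end{equation}

\begin{theorem}\label{Th:Crit}
The functional $\mathcal T$ has a unique minimiser $\beta^\sharp$ in $\mathcal B$. Set $\Vc:=\int_\dO\beta^\sharp$. Then $m$ is strictly decreasing on $(0,\Vc]$ and strictly increasing on $[\Vc,S]$. Moreover:
\begin{itemize}
\item[(i)] if $0<V<\Vc$, every solution of \eqref{Eq:T} belongs to $\mathscr C^{0,1/2}(\dO)$;
\item[(ii)] if $\Vc<V<S$, every solution of \eqref{Eq:T} is bang-bang.
\end{itemize}
\end{theorem}

Characteristic functions are weakly-$*$ dense in $\mathcal B_V$. Hence, if $\dO$ is connected, the shape optimisation problem $\inf\{\mathcal T(\mathds 1_\Gamma):\mathcal H^{d-1}(\Gamma)=V\}$ has a solution for all $V>\Vc$ and for no $V<\Vc$. At $V=\Vc$ anything can happen: if $u_{\rm ref}=u_{\beta_0}$ for an arbitrary $\beta_0\in\mathcal B$, then $\beta^\sharp=\beta_0$. The same example shows that Theorem \ref{Th:Sign} has no counterpart for $\lambda=0$.

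\subsubsection{The transition in the plane}
We now assume
\begin{equation}\label{Eq:H2}\tag{$\mathbf H_2$}
\begin{gathered}
d=2,\qquad \omega\text{ is smooth and }\overline\omega\subset\O,\\
u_{\rm ref}=u_{\beta_0}\ \text{ with }\beta_0\in\mathscr C^0(\dO),\ 0<\beta_0<1 .
\end{gathered}
\end{equation}
Thus $\Vc=\int_\dO\beta_0$. Let $\p\in\mathscr C^0(\overline\O)$ be the capacitary potential of $\omega$: it equals $1$ on $\overline\omega$, vanishes on $\dO$, and is harmonic elsewhere. We define
$$\kappa:=-\partial_\nu\p>0,\qquad E(\theta):=\frac2{\pi^2}\sum_{k\geq1}\frac{\sin^2(\pi k\theta)}{k^3},\qquad A:=\int_\dO\frac{E(\beta_0)}\kappa .$$
Let $\chi_\theta$ be the characteristic function of $(-\pi\theta,\pi\theta)+2\pi\mathbb Z$. We write $x\oplus s$ for the point at arclength $s$ from $x$ along the positively oriented boundary.

\begin{theorem}\label{Th:Plane}
Assume \eqref{Eq:H2}.
\begin{itemize}
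\item[(i)] \textbf{Optimal value.} We have
$$\lim_{\e\to0^+}\e\ln m(\Vc+\e)=-2A,\qquad\lim_{\e\to0^+}\e\ln m(\Vc-\e)=0.$$
\item[(ii)] \textbf{Optimal sets.} Let $\mathds 1_{\Gamma_\e}$ be any solution of \eqref{Eq:T} for $V=\Vc+\e$. For every $R>0$,
$$\lim_{\e\to0^+}\int_\dO\ \min_{t\in\R}\int_{-R}^R\Big|\mathds 1_{\Gamma_\e}(x\oplus\e s)-\chi_{\beta_0(x)}\big(A\kappa(x)s+t\big)\Big|\,ds\,dx=0.$$
\end{itemize}
\end{theorem}

Near most points $x$, the set $\Gamma_\e$ is therefore close in $L^1$ to a periodic array of equal arcs, of density $\beta_0(x)$ and period $2\pi\e/(A\kappa(x))$. Neither this pattern nor the constant $A$ depends on $f$. For example, if $\O$ is the unit disc, $\omega$ is the concentric disc of radius $\varrho$ and $\beta_0\equiv1/2$, then
$$m(\pi+\e)=\varrho^{\frac{7\zeta(3)+o(1)}{\pi\e}}\qquad\text{and the period is}\quad\frac{4\pi^2}{7\zeta(3)}\,\e .$$

\subsection{Comments on the proofs and technical context}\label{Se:Tech}
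Theorem \ref{Th:Sign}(i) uses the oscillation method of \cite{MNP,MP}. In \cite{MP}, monotonicity serves to give a sign to the weight $p/u$. We only add the observation that $p/u=\lambda/u^2$ on $\{0<\beta^*<1\}$. For (ii), we show that $\Phi$ solves a two-phase thin obstacle problem. For harmonic functions and flat boundaries, the two phases are known not to touch, by the work of Allen, Lindgren and Petrosyan \cite{ALP}; see also \cite{CCF}. We prove the version that we need in the Appendix and conclude with a theorem of R\"uland and Shi \cite{RS}.

Theorem \ref{Th:Crit} relies on the convexity of the set of states $\{u_\beta:\beta\in\mathcal B\}$. Convexity of this kind is familiar in physical design \cite{AVB}. The mass constraint destroys it, but it still fixes the sign of $\lambda$.

Theorem \ref{Th:Plane} is the core of the article. After a blow-up at the boundary, the complex gradient of $u_\beta-u_{\beta_0}$ maps a half-plane into a strip, because $0\leq\beta\leq1$, and it decays exponentially, because $\mathcal T(\beta)$ is small. Littlewood's subordination principle \cite{L} then bounds the mass that can be hidden, and its equality case forces periodicity. Pairing a two-constants estimate with Blaschke products is classical in the theory of $n$-widths \cite{FM}. Our description of a microstructure through its blow-ups is in the spirit of \cite{AM}.

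\subsection{Related works and bibliographical references}\label{Se:Bib}
\paragraph{Bilinear control problems} The closest results are those of \cite{MP}. For interior bilinear controls, the bang-bang property is proved in \cite{MNP}, and recently, together with the regularity of the optimal sets, by Ferreri, Mazari-Fouquer and Prunier \cite{FMP}. All these works assume that the criterion is monotone. For tracking-type problems with a Robin control, optimality conditions and discretisations are studied for instance in \cite{W}. We know of no earlier result on a critical mass, or on the geometry of the optimisers, for such problems.

\paragraph{The inverse Robin problem} The recovery of a Robin coefficient from remote data is logarithmically stable \cite{ADR,CFJL}; see \cite{BKO} for a recent numerical method. The proof of Theorem \ref{Th:Plane} gives a stability estimate for the mass with the exact constant. Under \eqref{Eq:H2}, if $\beta\in\mathcal B$ and $\Vert u_\beta-u_{\beta_0}\Vert_{L^2(\omega)}\leq e^{-L}$, then
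$$-o(1)\leq L\int_\dO(\beta-\beta_0)\leq A+o(1)\qquad(L\to\infty),$$
and $A$ cannot be lowered.

\section{Preliminary material}\label{Se:Prelim}
We use the following facts from \cite[Section 2]{MP}. They are stated there for a fixed mass, but their proofs only need a positive lower bound on it. On $\{\beta\in\mathcal B:\int_\dO\beta\geq V_1\}$, with $V_1>0$, the states $u_\beta$ are positive on $\overline\O$ and bounded in $W^{1,r}(\O)$ for every $r<\infty$, and $\beta\mapsto u_\beta\in\mathscr C^0(\overline\O)$ is weakly-$*$ continuous. In particular \eqref{Eq:P} has a solution $\beta^*$. By the same regularity theory, the adjoint state \eqref{Eq:Adj} belongs to every $W^{1,r}(\O)$.

The derivative $\dot u$ of the state at $\beta^*$ in a direction $h\in L^\infty(\dO)$ is given by
\begin{equation}\label{Eq:Dot}
\int_\O\n\dot u\cdot\n\psi+\int_\dO\beta^*\dot u\psi=-\int_\dO hu\psi\qquad\text{for all }\psi\in W^{1,2}(\O).
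\end{equation}
As in \cite[Section 3.1]{MP}, we obtain
\begin{equation}\label{Eq:Der}
\dot{\mathcal J}[h]=-\int_\dO h\Phi,\qquad
\ddot{\mathcal J}[h,h]=-2\int_\dO h\dot up+\int_\O\partial_u^2j_1\,\dot u^2+\int_\dO\partial_u^2j_2\,\dot u^2 .
\end{equation}
Hence $\beta^*$ maximises $\int_\dO\beta\Phi$ over $\mathcal B_V$, and the bathtub principle gives \eqref{Eq:Mult}.

\begin{lemma}\label{Le:Coer}
If $\beta_n\in\mathcal B$ and $\int_\dO\beta_n\to0$, then $\mathcal T(\beta_n)\to\infty$.
\end{lemma}
\begin{proof}
By \eqref{Eq:Mass} and the Poincar\'e inequality, there are constants $c_n$ such that $\ln u_{\beta_n}-c_n\to0$ in $L^2(\O)$, and we may assume that the convergence holds a.e. Since $\int_\O f/u_{\beta_n}\to0$, Fatou's lemma forces $c_n\to+\infty$. So $u_{\beta_n}\to\infty$ a.e., and Fatou's lemma gives the claim.
\end{proof}

The next result is proved in Appendix \ref{Ap}.
\begin{proposition}\label{Pr:Fric}
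Let $r>2d$, and let $w\in W^{1,r}(\O)$ be a weak solution of $-\Delta w=\phi\in L^r(\O)$, $-\partial_\nu w=\sigma$, where $|\sigma|\leq1$ and $\sigma w=|w|$ a.e. on $\dO$. Then $\sigma\in\mathscr C^{0,1/2}(\dO)$.
\end{proposition}

\section{Proofs of Theorems \ref{Th:Sign} and \ref{Th:Crit}}
\subsection{Proof of Theorem \ref{Th:Sign}}
\paragraph{Proof of (i).} Suppose that $\Sigma:=\{\eta\leq\beta^*\leq1-\eta\}$ has positive measure for some $\eta>0$. Let $X$ be the space of bounded functions of zero mean that vanish outside $\Sigma$. By minimality, $\ddot{\mathcal J}[h,h]\geq0$ for all $h\in X$.

By \eqref{Eq:Mult}, $up=\lambda$ a.e. on $\Sigma$. Thus $hp=\lambda hu\Psi$ with $\Psi:=u^{-2}$, a positive function that lies in every $W^{1,r}(\O)$. Taking $\psi=\Psi\dot u$ in \eqref{Eq:Dot}, we find
$$-\int_\dO h\dot up=\lambda\left(\int_\O\Psi|\n\dot u|^2+\int_\O\dot u\,\n\Psi\cdot\n\dot u+\int_\dO\beta^*\Psi\dot u^2\right).$$
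Fix $q>2$ such that $W^{1,2}(\O)$ embeds compactly in $L^q(\O)$. Since $\lambda<0$, \eqref{Eq:Der} and the H\"older and Young inequalities give $c,C>0$ such that
$$\ddot{\mathcal J}[h,h]\leq-c\Vert\dot u\Vert_{W^{1,2}(\O)}^2+C\Vert\dot u\Vert_{L^q(\O)}^2+C\Vert\dot u\Vert_{L^2(\dO)}^2\qquad(h\in X).$$
The space $X$ is infinite dimensional and $h\mapsto\dot u$ is injective. We can therefore choose $h_n\in X$ such that the $\dot u_n$ are orthonormal in $W^{1,2}(\O)$. The last two terms then tend to $0$ by compactness, so $\ddot{\mathcal J}[h_n,h_n]<0$ for large $n$. This is a contradiction.

\paragraph{Proof of (ii).} Fix $r>2d$. In the weak sense,
$$-\Delta\Phi=fp+u\,\partial_uj_1-2\n u\cdot\n p\in L^r(\O),\qquad\partial_\nu\Phi=-2\beta^*\Phi+u\,\partial_uj_2 .$$
By \eqref{Eq:Mult}, $\beta^*\Phi=\lambda\beta^*+(\Phi-\lambda)_+$. With $\sigma:=2\beta^*-1$, the boundary condition becomes
$$\partial_\nu\Phi=-\lambda\sigma+\gamma,\qquad\gamma:=u\,\partial_uj_2(x,u)-2(\Phi-\lambda)_+-\lambda\in W^{1,r}(\O).$$
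The trace theorem provides $z\in W^{2,r}(\O)$ with $z=0$ and $\partial_\nu z=\gamma$ on $\dO$. Set $w:=(\Phi-\lambda-z)/\lambda$. Then $\Delta w\in L^r(\O)$ and $-\partial_\nu w=\sigma$. Since $\lambda>0$, \eqref{Eq:Mult} gives $\sigma w=|w|$ on $\dO$. Proposition \ref{Pr:Fric} concludes the proof.\qed

\begin{remark}[Optimality of the exponent]\label{Re:Sharp}\upshape
Let $\O$ be the unit disc. On the upper half-plane, multiply $\Re\zeta^{3/2}$ by a non-negative radial cut-off equal to $1$ near $0$, and let $s$ be the pull-back of this function to $\O$ by a M\"obius map. Then $\n s$ and $\Delta s$ are bounded, and $s\geq0$, $\partial_\nu s\geq0$, $s\,\partial_\nu s=0$ on $\dO$. For small $t>0$, the function $u=\exp(\frac{1-|x|^2}2+ts)$ is the state associated with $f:=-\Delta u>0$ and $\beta^*:=1-t\partial_\nu s$. For the compliance $\int_\O fu_\beta$ we have $\Phi=u^2$, and \eqref{Eq:Mult} holds with $\lambda=1$. The compliance is convex in $\beta$, so $\beta^*$ is a minimiser for its mass. It belongs to no $\mathscr C^{0,\alpha}$ with $\alpha>1/2$.
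\end{remark}

\subsection{Proof of Theorem \ref{Th:Crit}}
By Lemma \ref{Le:Coer} and weak-$*$ compactness, $\mathcal T$ has a minimiser $\beta^\sharp$ in $\mathcal B$. Denote its state by $u^\sharp$. Given $\beta^*\in\mathcal B\setminus\{\beta^\sharp\}$, with state $u$, set for $t\in[0,1]$
$$u_t:=(1-t)u+tu^\sharp,\qquad\beta_t:=\frac{(1-t)u\,\beta^*+tu^\sharp\beta^\sharp}{u_t}.$$
Then $\beta_t\in\mathcal B$, and its state is $u_t$. The harmonic function $u-u^\sharp$ is not zero, so it does not vanish identically on $\omega$. Hence $t\mapsto\mathcal T(\beta_t)$ is strictly convex. As it is minimal at $t=1$, it is strictly decreasing and its derivative at $0$ is negative. In particular $\beta^\sharp$ is unique.

Now let $\beta^*$ solve \eqref{Eq:T} with $V\neq\Vc$. The continuous function $V(t):=\int_\dO\beta_t$ takes every value between $V$ and $\Vc$, which proves the strict monotonicity of $m$. By minimality of $\beta^*$, we have $V(t)\neq V$ for $t>0$. So $V(t)-V$ has the sign of $\Vc-V$, and
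$$(\Vc-V)\int_\dO h\geq0,\qquad\text{where }h:=\partial_t\beta_t|_{t=0}=(\beta^\sharp-\beta^*)\frac{u^\sharp}u .$$
Let $V<S$, and let $\lambda$ be a multiplier of $\beta^*$. By \eqref{Eq:Mult}, $h(\Phi-\lambda)\leq0$, whence
$$0>\dot{\mathcal T}[h]=-\int_\dO h\Phi\geq-\lambda\int_\dO h .$$
It follows that $\lambda(\Vc-V)>0$, and Theorem \ref{Th:Sign} gives (i) and (ii).\qed

\section{Proof of Theorem \ref{Th:Plane}}
We identify $\R^2$ with $\mathbb C$, so that the unit tangent is $\tau=i\nu$. We write $u_0:=u_{\beta_0}$ and $\delta:=\operatorname{dist}(\cdot,\dO)$. We fix $\delta_0>0$ so small that normal coordinates are smooth on $\{\delta\leq\delta_0\}$ and that $\{\delta\geq\delta_0\}$ is connected and contains $\omega$. For $\theta\in(0,1)$, the function
$$\phi_\theta(\xi):=\frac1{i\pi}\log\frac{1-e^{-i\pi\theta}\xi}{1-e^{i\pi\theta}\xi}=\sum_{k\geq1}b_k(\theta)\xi^k,\qquad b_k(\theta):=\frac{2\sin(\pi k\theta)}{\pi k},$$
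maps the unit disc conformally onto the strip $\{-\theta<\Re z<1-\theta\}$. We have
$$\Re\phi_\theta(e^{it})=\chi_\theta(t)-\theta\ \text{ a.e.},\qquad E(\theta)=\sum_{k\geq1}\frac{b_k(\theta)^2}{2k}.$$

In sections \ref{Se:Decay} to \ref{Se:Upper} we consider arbitrary sequences such that
\begin{equation}\label{Eq:Seq}
\beta_n\in\mathcal B,\qquad L=L_n\to\infty,\qquad\mathcal T(\beta_n)\leq e^{-2L}.
\end{equation}
The function $v_n:=u_{\beta_n}-u_0$ is harmonic, $g_n:=\partial_1v_n-i\partial_2v_n$ is holomorphic, and
\begin{equation}\label{Eq:Neu}
-\partial_\nu v_n=(\beta_n-\beta_0)u_0+\beta_nv_n\qquad\text{on }\dO.
\end{equation}
The constants $c,C>0$ below do not depend on $n$.

\subsection{Decay estimates and expansion of the mass}\label{Se:Decay}
\begin{lemma}\label{Le:Decay}
Assume \eqref{Eq:Seq}. For every $\eta\in(0,1)$ we have, in $\O$,
\begin{gather}
|g_n'|\leq C_\eta\big(L+\delta^{-1}\big)e^{-(1-\eta)L\p},\label{Eq:D2}\\
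|g_n|\leq C\,\Theta(L\delta),\qquad L|v_n|\leq Ce^{-cL\delta},\label{Eq:D1}
\end{gather}
where $\Theta(y):=(1+|\ln y|)e^{-cy}$. Moreover,
\begin{equation}\label{Eq:Exp}
L\int_\dO(\beta_n-\beta_0)=L\int_\dO\frac{v_n\partial_\nu v_n}{u_0^2}+o(1)=L\int_\O\frac{|g_n|^2}{u_0^2}+o(1).
\end{equation}
\end{lemma}
\begin{proof}
By Lemma \ref{Le:Coer} the masses of the $\beta_n$ stay away from $0$, so $\partial_\nu v_n$ is uniformly bounded. The Neumann function $N$ of $\O$ satisfies $|\n_x^2N(x,y)|\leq C|x-y|^{-2}$, and therefore $|g_n'|\leq C/\delta$.

Shrinking $\omega$ slightly, we get a smooth $\tilde\omega\Subset\omega$ whose capacitary potential satisfies $\tilde\p\geq(1-\eta)\p$. Consider $\ln|g_n'|+L\tilde\p$. On $\tilde\omega$ it is at most $C$, by \eqref{Eq:Seq} and interior estimates. On $\{\tilde\p\leq1/L\}$ it is at most $\ln(C/\delta)$, hence at most $\ln(CL)$ on $\{\tilde\p=1/L\}$. In the remaining region it is subharmonic. The maximum principle gives \eqref{Eq:D2}.

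We have $\p\geq c\delta$ by Hopf's lemma. Integrating \eqref{Eq:D2} from a point of $\omega$ shows that $g_n$ and $v_n$ are $O(e^{-cL})$ on $\{\delta\geq\delta_0\}$. Integrating twice along the normals then gives \eqref{Eq:D1}, after decreasing $c$.

Using \eqref{Eq:Neu} twice, we obtain the exact formula
$$\beta_n-\beta_0=-\frac{\partial_\nu v_n+\beta_0v_n}{u_0}+\frac{v_n\partial_\nu v_n+\beta_nv_n^2}{u_0^2}.$$
Since $\Delta u_0$ and $\partial_\nu u_0$ are bounded, the trace of $u_0$ lies in $W^{1,2}(\dO)$. So the harmonic extension $\Upsilon$ of the trace of $1/u_0$ has $\partial_\nu\Upsilon\in L^2(\dO)$. By Green's formula, the first term integrates to $-\int_\dO(\partial_\nu\Upsilon+\beta_0/u_0)v_n$. The harmonic functions $Lv_n$ are uniformly bounded and tend to $0$ locally in $\O$, so their traces tend to $0$ weakly-$*$. This integral is thus $o(1/L)$. As $v_n^2=O(L^{-2})$, the first equality in \eqref{Eq:Exp} follows. The second follows by integration by parts, because \eqref{Eq:D1} gives $\int_\O v_n\n v_n\cdot\n(u_0^{-2})=O(L^{-3/2})$.
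\end{proof}

\subsection{Blow-up at a boundary point}
Let $\mathbb H:=\{\zeta=s+iy:y>0\}$. For $x\in\dO$ we set
$$F_{n,x}(\zeta):=-\frac{\nu(x)}{u_0(x)}\,g_n\Big(x+\frac{\tau(x)\zeta}L\Big).$$
By \eqref{Eq:D1}, every subsequence has a further subsequence along which $F_{n,x}$ converges locally uniformly in $\mathbb H$ to some $F$, and $s\mapsto\beta_n(x\oplus s/L)$ converges weakly-$*$ to some $b:\R\to[0,1]$.

\begin{lemma}\label{Le:Blow}
Let $\theta=\beta_0(x)$ and $\kappa=\kappa(x)$. For any such limit, $\Re F$ is the Poisson integral of $b-\theta$, and
$$F(\zeta)=\phi_\theta\big(e^{i\kappa\zeta}Q(\zeta)\big),\qquad\text{with $Q$ holomorphic and }|Q|\leq1\text{ in }\mathbb H.$$
\end{lemma}
\begin{proof}
We have $F_{n,x}=\partial_yW_n+i\partial_sW_n$, where $W_n(\zeta):=Lv_n(x+\tau\zeta/L)/u_0(x)$. By \eqref{Eq:D1}, the gradients $\n W_n$ are locally uniformly integrable up to the boundary. We can thus pass to the limit in the weak form of \eqref{Eq:Neu}, and $\Re F$ has the boundary value $b-\theta$ in the sense of distributions. The difference between $\Re F$ and the Poisson integral of $b-\theta$ extends, by odd reflection, to a harmonic function on $\mathbb C$. Its means over unit discs are bounded, because $|F|\leq C\Theta(y)$. It therefore vanishes, by Liouville's theorem.

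In particular $-\theta\leq\Re F\leq1-\theta$. These inequalities are strict, by the maximum principle and because $F\to0$ as $y\to\infty$. So $G:=\phi_\theta^{-1}\circ F$ is holomorphic and $|G|<1$.

Since $L\p(x+\tau\zeta/L)\to\kappa y$, estimate \eqref{Eq:D2} gives $|F'|\leq C_\eta e^{-(1-\eta)\kappa y}$ for $y\geq1$. The same bound follows for $F$, and then for $G$. Hence $e^{-i(1-\eta)\kappa\zeta}G$ is bounded in $\mathbb H$. By the Phragm\'en--Lindel\"of principle it is bounded by $1$. It remains to let $\eta\to0$.
\end{proof}

\subsection{The upper bound on the mass and its equality case}\label{Se:Upper}
\begin{proposition}\label{Pr:Upper}
Under \eqref{Eq:Seq}, $\limsup_n L\int_\dO(\beta_n-\beta_0)\leq A$. If $L\int_\dO(\beta_n-\beta_0)\to A$ then, along a subsequence, for a.e. $x\in\dO$ and all $R>0$,
\begin{equation}\label{Eq:Rig}
\min_{t\in\R}\int_{-R}^R\big|\beta_n(x\oplus s/L)-\chi_{\beta_0(x)}(\kappa(x)s+t)\big|\,ds\longrightarrow0 .
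\end{equation}
\end{proposition}
\begin{proof}
For $y>0$, define
$$e_n(y):=\mathds 1_{\{y<\delta_0L\}}\int_\dO|F_{n,x}(iy)|^2dx,\qquad e_\infty(y):=\int_\dO\sum_{k\geq1}b_k(\beta_0)^2e^{-2k\kappa y}.$$
Then $e_n\leq C\Theta^2$ and $\int_0^\infty e_\infty=A$. Writing \eqref{Eq:Exp} in normal coordinates and using dominated convergence, we get
\begin{equation}\label{Eq:en}
L\int_\dO(\beta_n-\beta_0)=\int_0^\infty e_n(y)\,dy+o(1).
\end{equation}

Fix $y>0$, and let $(\mu_x)_{x\in\dO}$ be the Young measure generated by a subsequence of the uniformly bounded functions $Z_n(x):=F_{n,x}(iy)$. By Lemma \ref{Le:Blow}, all cluster points of $Z_n(x)$ lie in the closed Jordan domain
$$D_x:=\phi_{\beta_0(x)}\big(\{|\xi|\leq e^{-\kappa(x)y}\}\big).$$
So $\mu_x$ is carried by $D_x$ for a.e. $x$.

We claim that
\begin{equation}\label{Eq:Mom}
\int z^k\,d\mu_x(z)=0\qquad\text{for all }k\geq1\text{ and a.e. }x .
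\end{equation}
Let $I\subset\dO$ be an arc, and apply Cauchy's theorem to $g_n^k$ on the curvilinear rectangle $\{x-t\nu(x):x\in I,\ y/L<t<\delta_0\}$. By \eqref{Eq:D1}, the inner side and the two normal sides contribute $O(1/L)$. Hence $\int_Ig_n(x-y\nu/L)^k\,\tau\,dx\to0$. The integrand is bounded and $I$ is arbitrary, so the integrand tends to $0$ weakly-$*$. It differs from $Z_n^k$ by a fixed continuous non-vanishing factor, and \eqref{Eq:Mom} follows.

Let $U_x$ be the harmonic function in $D_x$ with boundary values $|z|^2$. By Walsh's theorem, it is a uniform limit of harmonic polynomials on $D_x$. Also $|z|^2<U_x$ in the interior of $D_x$. So \eqref{Eq:Mom} and the mean value property of $U_x\circ\phi_{\beta_0(x)}$ give
\begin{equation}\label{Eq:Sub}
\int|z|^2d\mu_x\leq\int U_x\,d\mu_x=U_x(0)=\sum_{k\geq1}b_k(\beta_0(x))^2e^{-2k\kappa(x)y},
\end{equation}
with equality only if $\mu_x$ is carried by $\partial D_x$. Thus $\limsup_ne_n(y)\leq e_\infty(y)$ for every $y$. By dominated convergence, $(e_n-e_\infty)_+\to0$ in $L^1(0,\infty)$. With \eqref{Eq:en}, this proves the first assertion.

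Suppose now that the limit is $A$. Then $e_n\to e_\infty$ in $L^1(0,\infty)$. Along a subsequence, $e_n(y)\to e_\infty(y)$ for some $y>0$, and equality holds in \eqref{Eq:Sub} for a.e. $x$. Hence $\operatorname{dist}(Z_n(x),\partial D_x)\to0$ in $L^1(\dO)$, and a.e. along a further subsequence. At such a point $x$, every limit in Lemma \ref{Le:Blow} satisfies $|Q(iy)|=1$. By the maximum principle, $Q\equiv e^{it}$ for some $t\in\R$, and so $b(s)=\chi_\theta(\kappa s+t)$. Finally, functions with values in $[0,1]$ that converge weakly-$*$ to a characteristic function converge in $L^1_{\rm loc}$. This proves \eqref{Eq:Rig}.
\end{proof}

\subsection{Construction of competitors}
\begin{proposition}\label{Pr:Lower}
Let $0<A'<A$ and $L=L_n\to\infty$. Along a subsequence, there are $\beta_n\in\mathcal B$ such that
$$\mathcal T(\beta_n)\leq e^{-(2-o(1))L}\qquad\text{and}\qquad L\int_\dO(\beta_n-\beta_0)\geq A'.$$
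\end{proposition}
\begin{proof}
\emph{Step 1: Blaschke products.} Let $\mathcal G$ be the Dirichlet Green function of $\O$, with singularity $-\ln|z-a|$. Since $\p$ is superharmonic, $\p=\int\mathcal G(\cdot,a)\,d\gamma(a)$ for a finite positive measure $\gamma$ on $\partial\omega$. Choose finite sums $\gamma_n$ of unit Dirac masses on $\partial\omega$ such that $\gamma_n/L\rightharpoonup\gamma$, and set $\p_n:=L^{-1}\int\mathcal G(\cdot,a)\,d\gamma_n(a)$. Then $\p_n\to\p$ in $\mathscr C^1$ near $\dO$. Bounding $\mathcal G$ from below by its truncations, which are continuous, and using Dini's theorem, we also get $\liminf_n\min_{\overline\omega}\p_n\geq1$.

Pick a point $z_l$ in each bounded component of $\mathbb C\setminus\overline\O$, if there are any. Choose $\alpha_{n,l}\in[0,1)$ so that the flux of $-L\p_n+\sum_l\alpha_{n,l}\ln|z-z_l|$ around each of these components lies in $2\pi\mathbb Z$. This function is then $\ln|B_n|$, for some $B_n$ holomorphic in $\O$ and smooth up to $\dO$. We pass to a subsequence along which the $\alpha_{n,l}$ converge. Then
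\begin{equation}\label{Eq:Bsmall}
|B_n|\leq e^{-(1-o(1))L}\qquad\text{on }\overline\omega .
\end{equation}
On $\dO$, write $B_n=|B_n|e^{i\vartheta_n}$. There is a continuous function $M>0$ such that, uniformly on $\dO$,
$$|B_n|\to M,\qquad\partial_\nu B_n=L(\kappa+o(1))B_n,\qquad\partial_\tau\vartheta_n=L(\kappa+o(1)).$$
The last two relations come from the Cauchy--Riemann equations. The last one gives $\kappa e^{ik\vartheta_n}=\partial_\tau(e^{ik\vartheta_n})/(ikL)+o(1)$, so $e^{ik\vartheta_n}\to0$ weakly-$*$ for every integer $k\neq0$.

\emph{Step 2: amplitudes.} Take $\rho<1$ close to $1$, and then $K$ large. The functions $q_k=\rho^kb_k(\beta_0)$ satisfy
\begin{equation}\label{Eq:q}
\sum_{k=1}^K\int_\dO\frac{|q_k|^2}{2k\kappa}>A',\qquad0<\beta_0+\Re\sum_{k=1}^Kq_ke^{ikt}<1\quad\text{on }\dO\times[0,2\pi].
\end{equation}
These conditions persist under small uniform perturbations of the $q_k$. Fix $z_*\in\omega$. By the theorems of Hartogs--Rosenthal and Runge, rational functions with no pole in $\overline\O\setminus\{z_*\}$ are dense in $\mathscr C^0(\dO;\mathbb C)$. We may therefore assume that \eqref{Eq:q} holds for $q_k=\kappa M^kr_k/u_0$, where the $r_k$ are such rational functions.

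\emph{Step 3: the coefficients.} Let $H_n$ be the function $\sum_{k\leq K}r_kB_n^k/(kL)$ minus its principal part at $z_*$, and let $v_n:=-\Re H_n$. This function is harmonic in $\O$. The principal part has bounded order, and its coefficients are at most $e^{-(1-o(1))L}$ in modulus, by \eqref{Eq:Bsmall} and Cauchy's formula. Using the maximum principle near $z_*$, we deduce that $|v_n|\leq e^{-(1-o(1))L}$ on $\omega$. Uniformly on $\dO$,
$$-\frac{Lv_n}{u_0}=\Re\sum_{k=1}^K\frac{q_k}{k\kappa}e^{ik\vartheta_n}+o(1),\qquad-\frac{\partial_\nu v_n}{u_0}=\Re\sum_{k=1}^Kq_ke^{ik\vartheta_n}+o(1).$$
By \eqref{Eq:q}, the function
$$\beta_n:=-\frac{\partial_\nu(u_0+v_n)}{u_0+v_n}=\beta_0+\Re\sum_{k=1}^Kq_ke^{ik\vartheta_n}+o(1)$$
belongs to $\mathcal B$ for large $n$. Its state is $u_0+v_n$, which gives the bound on $\mathcal T(\beta_n)$. Finally, we apply \eqref{Eq:Exp} with $(1-o(1))L$ in place of $L$. Since the oscillating terms vanish in the limit,
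$$L\int_\dO(\beta_n-\beta_0)\longrightarrow\sum_{k=1}^K\int_\dO\frac{|q_k|^2}{2k\kappa}>A'. $$
\end{proof}

\subsection{Conclusion}
Let $\e_n\to0^+$, and define $L_n$ by $m(\Vc+\e_n)=e^{-2L_n}$. Fix $A'\in(0,A)$, and apply Proposition \ref{Pr:Lower} to any subsequence of $A'/\e_n$. The competitors have mass at least $\Vc+\e_n$, and $m$ is increasing on $[\Vc,S]$. So $\liminf\e_nL_n\geq A'$, and in particular $L_n\to\infty$.

The optimisers $\beta_n=\mathds 1_{\Gamma_{\e_n}}$ thus satisfy \eqref{Eq:Seq}, and Proposition \ref{Pr:Upper} gives $\limsup\e_nL_n\leq A$. Hence $\e_nL_n\to A$, which is the first limit in (i). We are then in the equality case of Proposition \ref{Pr:Upper}. Rescaling $s$ by the factor $\e_nL_n$ in \eqref{Eq:Rig} and integrating in $x$, we obtain (ii) along a subsequence. As the sequence $(\e_n)$ was arbitrary, (ii) is proved.

Finally, define $L_n$ by $m(\Vc-\e_n)=e^{-2L_n}$. Comparison with $\beta_0-\e_n/S$ shows that $L_n\to\infty$. Applied to the optimisers, \eqref{Eq:Exp} gives $-\e_nL_n\geq o(1)$. So $\e_nL_n\to0$, which is the second limit in (i).\qed

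\appendix
\section{Proof of Proposition \ref{Pr:Fric}}\label{Ap}
Near a point of $\dO$ we use coordinates $x=(x',y)$, where $y$ is the distance to $\dO$, and $x'$ is a chart of $\dO$ that is isometric at $0$ and in which the surface measure is the Lebesgue measure. For $\psi$ supported near $0$,
\begin{equation}\label{Eq:Loc}
\int_{y>0}a\n w\cdot\n\psi+\int_{y=0}\sigma\psi=\int_{y>0}\phi\psi ,
\end{equation}
with a new $\phi\in L^r$. The matrix $a$ is smooth and symmetric, $a(0)=I$, $a_{id}=0$ for $i<d$, and $a_{dd}=1$ on $\{y=0\}$. In Steps 1 to 4 we show that \emph{the trace of $w$ does not change sign near $0$}. For this we may assume that $w(0)=0$.

\paragraph{Step 1: the tangential gradient $\n'w$ is bounded near $0$.} Let $D$ be a tangential difference quotient, and let $v:=Dw$. Then
$$\int_{y>0}a\n v\cdot\n\psi+\int_{y=0}D\sigma\,\psi=\int_{y>0}Y\cdot\n\psi,$$
where $v$ and $Y$ are bounded in $L^r$ independently of the step. The sign graph is monotone, so $v\,D\sigma\geq0$. The boundary term is therefore non-negative for $\psi=\pm\eta^2(\pm v-k)_+$, where $k\geq0$ and $\eta$ is a cut-off. Dropping it gives the usual Caccioppoli inequalities. As $r>d$, De Giorgi's iteration bounds $v$ uniformly near $0$.

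\paragraph{Step 2: $|w(x)|\leq C|x|$.} Let $\eta_\rho(x')$ be a mollifier at scale $\rho$, and take $\psi=\eta_\rho(x')(\rho-y)_+$ in \eqref{Eq:Loc}. The tangential terms and the boundary term are $O(\rho)$. The right-hand side is $O(\rho^{2-d/r})$, and so is the error made in replacing $a_{dd}$ by $1$. Hence $\int\eta_\rho\,(w(x',\rho)-w(x',0))\,dx'=O(\rho)$. Together with Step 1, this gives the claim.

\paragraph{Step 3: one blow-up is a multiple of $y$.} The functions $w_\rho:=w(\rho\,\cdot)/\rho$ solve \eqref{Eq:Loc} with $a_\rho=a(\rho\,\cdot)$, $\sigma(\rho\,\cdot)$ and $\phi_\rho=\rho\phi(\rho\,\cdot)$, and $\phi_\rho\to0$ in $L^r_{\rm loc}$. By Step 2 they are locally bounded in $W^{1,2}$ and in a H\"older space. Let $\mathcal W$ be the set of their locally uniform limits as $\rho\to0$. It is stable under rescaling and under locally uniform limits. Each $W\in\mathcal W$ is harmonic in $\{y>0\}$, has bounded tangential gradient, and satisfies $|\partial_yW|\leq1$ and $W\partial_yW=|W|$ on $\{y=0\}$.

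Fix $W\in\mathcal W$ and $i<d$. By the sign property of Step 1, the even extensions of $(DW)_\pm$ are subharmonic, and so are those of $(\partial_iW)_\pm$. A bounded subharmonic function is, at each point, at most its mean over $B_R(0)$ plus $O(1/R)$. These means therefore tend to its supremum. It follows that $(\partial_iW)_\pm(R\,\cdot)$ converge in $L^1_{\rm loc}$ to constants as $R\to\infty$. A limit of $W(R\,\cdot)/R$ is thus an element of $\mathcal W$ of the form $b\cdot x'+cy$. The boundary condition reads $c\,b\cdot x'=|b\cdot x'|$, so $b=0$. Changing $(w,\sigma)$ into $(-w,-\sigma)$ if necessary, we have $w_\rho\to cy$ along a sequence, with $c\geq0$.

\paragraph{Step 4: a barrier.} Let $\mathcal C:=\{|x'|<2,\ 0<y<1\}$. Fix a smooth bounded subdomain of $\{y>0\}$ that contains $B_4^+$, and let $z_\rho$ solve $-\operatorname{div}(a_\rho\n z_\rho)=\phi_\rho$ there, with zero Dirichlet data. Then $z_\rho\to0$ in $\mathscr C^1(\overline{\mathcal C})$. For $|\xi|\leq1$ set
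$$P:=-\frac y2+\frac{y^2}4-\frac{|x'-\xi|^2}{8d},\qquad Z:=w_\rho-z_\rho-P .$$
We have $\Delta P>1/4$, and $P\leq-1/(8d)$ on the top and on the side of $\mathcal C$. For small $\rho$ in the sequence, independently of $\xi$, the function $Z$ is therefore a supersolution in $\mathcal C$ that is positive on the top and on the side.

Suppose that $w_\rho(\xi,0)<0$. Then $Z$ attains a negative minimum at a point of $\{y=0,\ |x'|<2\}$, and $w_\rho<0$ there. Near this point $\partial_yw_\rho=-1$ on $\{y=0\}$, so $w_\rho$ is of class $\mathscr C^1$. At the minimum we get $\partial_yZ=-\frac12+o(1)<0$, which is impossible. Hence $w\geq0$ on $\{y=0\}$ near $0$.

\paragraph{Step 5: optimal regularity.} Up to a change of sign, $\hat w:=w-y$ now solves near $0$ the Signorini problem
$$\operatorname{div}(a\n\hat w)\in L^r,\qquad\hat w\geq0,\quad\partial_y\hat w\leq0,\quad\hat w\,\partial_y\hat w=0\quad\text{on }\{y=0\}.$$
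We use the following result \cite[Theorem 1]{RS}. \emph{Let $\alpha\in(1/2,1)$. Let $a$ be a symmetric uniformly elliptic matrix field and $g$ a vector field, both in $\mathscr C^{0,\alpha}(B_1)$, with $a(0)=I$, $g(0)=0$, and $a_{id}=0$ on $\{y=0\}$ for $i<d$. Let $\mathcal K:=\{\psi\in W_0^{1,2}(B_1):\psi\geq0\text{ on }\{y=0\}\}$. If $v\in\mathcal K$ and $\int_{B_1}(a\n v+g)\cdot\n(\psi-v)\geq0$ for all $\psi\in\mathcal K$, then $v\in\mathscr C^{1,1/2}(\overline{B_{1/2}^+})$.}

We rescale, extend $a$ and $\hat w$ evenly, and multiply $\hat w$ by a non-negative radial cut-off equal to $1$ near $0$. The extended matrix is Lipschitz. The right-hand side is still in $L^r$, so it is the divergence of a field $g\in\mathscr C^{0,1-d/r}$ with $g(0)=0$. Since $1-d/r>1/2$, the result applies, and $\sigma=\partial_yw$ is of class $\mathscr C^{0,1/2}$ near $0$.\qed

\begin{thebibliography}{99}
\bibitem{AM} G.~Alberti and S.~M\"uller. A new approach to variational problems with multiple scales. \emph{Comm. Pure Appl. Math.}, 54, 2001.
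\bibitem{ADR} G.~Alessandrini, L.~Del Piero and L.~Rondi. Stable determination of corrosion by a single electrostatic boundary measurement. \emph{Inverse Problems}, 19, 2003.
\bibitem{ALP} M.~Allen, E.~Lindgren and A.~Petrosyan. The two-phase fractional obstacle problem. \emph{SIAM J. Math. Anal.}, 47, 2015. arXiv:1212.1492.
\bibitem{AVB} G.~Angeris, J.~Vu\v{c}kovi\'c and S.~Boyd. Convex restrictions in physical design. \emph{Sci. Rep.}, 11, 2021.
\bibitem{BKO} E.~Burman, M.~Kn\"oller and L.~Oksanen. A computational method for the inverse Robin problem with convergence rate. arXiv:2509.17571.
\bibitem{CCF} L.~Caffarelli, F.~Cagnetti and A.~Figalli. Optimal regularity and structure of the free boundary for minimizers in cohesive zone models. arXiv:1712.08133.
\bibitem{CFJL} S.~Chaabane, I.~Fellah, M.~Jaoua and J.~Leblond. Logarithmic stability estimates for a Robin coefficient in two-dimensional Laplace inverse problems. \emph{Inverse Problems}, 20, 2004.
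\bibitem{FMP} L.~Ferreri, I.~Mazari-Fouquer and R.~Prunier. Unstable free boundary problems in optimal control theory: existence and regularity. arXiv:2605.00694.
\bibitem{FM} S.~D. Fisher and C.~A. Micchelli. The $n$-width of sets of analytic functions. \emph{Duke Math. J.}, 47, 1980.
\bibitem{L} J.~E. Littlewood. On inequalities in the theory of functions. \emph{Proc. London Math. Soc. (2)}, 23, 1925.
\bibitem{MNP} I.~Mazari, G.~Nadin and Y.~Privat. Optimisation of the total population size for logistic diffusive equations: bang-bang property and fragmentation rate. \emph{Comm. Partial Differential Equations}, 47, 2022.
\bibitem{MP} I.~Mazari and Y.~Privat. Qualitative analysis of optimisation problems with respect to non-constant Robin coefficients. arXiv:2110.05930.
\bibitem{RS} A.~R\"uland and W.~Shi. Optimal regularity for the thin obstacle problem with $C^{0,\alpha}$ coefficients. \emph{Calc. Var. Partial Differential Equations}, 56, 2017. arXiv:1610.07961.
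\bibitem{W} M.~Winkler. Error estimates for the finite element approximation of bilinear boundary control problems. arXiv:1901.03612.
\end{thebibliography}
\end{document}
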